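\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DF}{\mathbb{DF}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\title{LU Decomposition of Arbitrary Dual Matrices:\\ Existence and Minimal Width}
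\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which dual real, dual complex and dual quaternion matrices have an LU decomposition without pivoting. No assumption is made on the standard part or on the rank.
The criterion is an explicit recursion in the ranks of ordinary matrices. It also gives the least inner dimension of the factors, which can be constructed with polynomially many exact arithmetic operations.
When a decomposition exists, this dimension exceeds the rank of the dual matrix by at most half the rank of its standard part, and the bound is sharp.
For a fixed real standard part of rank $k$, existence of the dual Moore--Penrose generalized inverse (DMPGI) always implies a decomposition of inner dimension $k$ if and only if the first $k-1$ leading principal minors are nonzero.
\end{abstract}

\section{Introduction}\label{sec:intro}

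A dual matrix $A=A_s+\epsilon A_i$, where $\epsilon^2=0$, records a matrix together with a first-order variation.
Such matrices occur in kinematics and in automatic differentiation \cite{baydin,pennestri}, and this has prompted the study of their singular value decomposition, rank decomposition and generalized inverses \cite{qiluo,wang2021,wang2023}.

For ordinary matrices, the existence of an LU decomposition without pivoting is well understood.
Okunev and Johnson \cite{okunev2005,johnson2025} proved that a square matrix $M$ over a field is a product of a lower and an upper triangular matrix if and only if, for every $j$,
\begin{equation}\label{eq:OJ}
\rank M(1:j,:)+\rank M(:,1:j)-\rank M(1:j,1:j)\le j .
\end{equation}
New proofs were given in 2026 by Darve \cite{darve} and by Okunev \cite{okunev2026}, the latter through the rank profile matrix \cite{dumas}.
Over the dual numbers there is no such discrete canonical form, since triangular equivalence of $4\times4$ matrices already involves a continuous parameter \cite{onn}.

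For dual matrices, Wang et al.\ \cite{wang2024} developed a structure-preserving elimination algorithm in the quaternion case.
The closest work to ours is that of Xu, Wei and Yan \cite[Theorems 4.1 and 4.2]{xwy}. They start from a real decomposition $A_s=L_sU_s$ whose factors have rank $k$ and inner dimension $k$. They then solve a Sylvester equation for the infinitesimal parts, and relate its solvability to the DMPGI.
Their formulas divide by the first $k-1$ diagonal entries of $L_s$ and $U_s$. Thus their argument covers the case in which $k=\rank A_s$ and the first $k-1$ leading principal minors of $A_s$ are nonzero. The quaternion case is left open in \cite[Remark 4.2]{xwy}.
(The Autonne--Takagi part of \cite{xwy} has been taken further by Yao and Hou \cite{yao} and is not treated here.)

This paper removes all these restrictions. Call the inner dimension of the factors the \emph{width} of a dual LU (DLU) decomposition.
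For every $m\times n$ dual matrix over $\mathbb R$, $\mathbb C$ or $\mathbb H$ and every $k\le\min\{m,n\}$, Theorem~\ref{thm:main} gives a necessary and sufficient condition for a DLU decomposition of width $k$. To our knowledge, no such condition was known.
The answer differs from the ordinary one in two ways.
First, the minimal width can exceed the rank of $A$. Theorem~\ref{thm:width} shows that the largest possible excess is $\lfloor\frac12\rank A_s\rfloor$.
Second, the conditions for different $j$ interact: Example~\ref{ex:nonlocal} shows that block triangularity at any bounded number of positions at a time does not imply a DLU decomposition.
Theorem~\ref{thm:rankk} returns to the case $k=\rank A_s$. It shows that the nonzero pivots implicitly used in \cite{xwy} are exactly what the equivalence with the DMPGI requires.

Section~\ref{sec:prelim} fixes notation and gives the tools needed from ordinary linear algebra.
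Section~\ref{sec:DLU} reduces the DLU decomposition to a matrix completion problem, solves that problem, and gives an algorithm.
Section~\ref{sec:rank} discusses the DMPGI and the minimal width, and Section~\ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $\ell=\min\{m,n\}$.
Columns span right vector spaces, rows span left vector spaces, and all dimensions are over $\F$.
We write $[p]=\{1,\dots,p\}$, use MATLAB notation for submatrices, and abbreviate $M^{p,q}=M(1:p,1:q)$.
For an index set $S$, the space of columns supported in $S$ is $\F^S$, and $u_S$ is the projection of $u$ onto it.

\subsection{Dual Matrices}

The set $\DF^{m\times n}$ consists of the matrices $A=A_s+\epsilon A_i$ with $A_s,A_i\in\F^{m\times n}$, where $\epsilon$ commutes with $\F$ and $\epsilon^2=0$.
Let the rows of $Y$ be a basis of the left null space of $A_s$, and let the columns of $X$ be a basis of its null space. The \emph{rank} of $A$ is
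\begin{equation}
\rho(A)=\rank A_s+\rank(YA_iX).
\end{equation}
This is the number of nonzero singular values in the sense of \cite{qiluo}.
The equality $\rho(A)=\rank A_s$ means that $(I_m-A_sA_s^\dagger)A_i(I_n-A_s^\dagger A_s)=O$. For dual real matrices, it holds if and only if the DMPGI exists \cite{wang2021}.

\begin{definition}
Let $1\le k\le\ell$. A \emph{DLU decomposition of width $k$} of $A\in\DF^{m\times n}$ is a factorization $A=LU$ with $L\in\DF^{m\times k}$ and $U\in\DF^{k\times n}$, where $L(a,t)=0$ for $a<t$ and $U(t,b)=0$ for $b<t$. No rank condition is placed on the factors. An LU decomposition of width $k$ over $\F$ is defined in the same way.
\end{definition}

\subsection{LU Decomposition}

For $M\in\F^{m\times n}$ and $j\le\ell$, let $\chi_j(M)=\rank M^{j,n}+\rank M^{m,j}-\rank M^{j,j}$.
The next lemma is the Okunev--Johnson theorem. We repeat the arguments of \cite{okunev2005,okunev2026} to cover rectangular and quaternion matrices.

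\begin{lemma}\label{lem:OJ}
Let $M\in\F^{m\times n}$.
\begin{enumerate}[label=(\arabic*)]
\item There are an invertible lower triangular $T_1$ and an invertible upper triangular $T_2$ such that $T_1MT_2$ is a partial permutation matrix. Moreover, $\chi_j(M)\le\rank M$.
\item $M$ has an LU decomposition of width $k$ if and only if $\rank M\le k$ and $\chi_j(M)\le j$ for all $j<\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Go through the rows from top to bottom. In each nonzero row, scale the first nonzero entry to $1$, and use it to clear the entries below it and to its right. This produces a partial permutation matrix $\Pi=T_1MT_2$.
The ranks of leading submatrices are unchanged. Hence $\chi_j(M)$ counts the ones of $\Pi$ at positions $(a,b)$ with $\min\{a,b\}\le j$, which proves (1).

Suppose that $M=LU$ has width $k$, so that $\rank M\le k$. Put $j'=\min\{j,k\}$. Then $\rank M^{j,n}\le\rank L^{j,j'}$, $\rank M^{m,j}\le\rank U^{j',j}$ and $M^{j,j}=L^{j,j'}U^{j',j}$. Sylvester's rank inequality gives $\chi_j(M)\le j'\le j$.

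Conversely, list the ones $(a_t,b_t)$ of $\Pi$ in increasing order of $\min\{a_t,b_t\}$. The hypothesis forces $\min\{a_t,b_t\}\ge t$. Thus $\Pi=\sum_te_{a_t}e_{b_t}^\top$, padded with zero terms, is an LU decomposition of width $k$. Multiply it by $T_1^{-1}$ and $T_2^{-1}$.
\end{proof}

\subsection{Subspaces in General Position}

For subspaces $V,K$ of a finite-dimensional right vector space, put $\delta(V,K)=\dim V-\dim(V\cap K)$.
Since $(\Gamma\cap V)/(\Gamma\cap V\cap K)$ embeds in $V/(V\cap K)$, every subspace $\Gamma$ satisfies
\begin{equation}\label{eq:basic}
\dim(\Gamma\cap K)\ge\dim(\Gamma\cap V)-\delta(V,K).
\end{equation}
The following lemma is an elementary form of choosing a general point of a Schubert variety; see \cite{fulton} for that setting.

\begin{lemma}\label{lem:generic}
Let $V_1\subseteq\dots\subseteq V_N$ be subspaces, let $d_t\le\dim V_t$ be integers, and let $\mathcal K$ be a finite family of subspaces. There is a subspace $\Gamma$ such that $\dim(\Gamma\cap V_t)\ge d_t$ for all $t$, and such that each $K\in\mathcal K$ satisfies
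\begin{equation}\label{eq:generic}
\Gamma\cap K=0\qquad\text{or}\qquad\dim(\Gamma\cap K)\le d_t-\delta(V_t,K)\quad\text{for some }t.
\end{equation}
\end{lemma}

\begin{proof}
Start with $\Gamma=0$ and treat $t=1,\dots,N$ in turn. While $\dim\Gamma<d_t$, adjoin a vector $v\in V_t$ that lies outside $\Gamma$ and outside every $\Gamma+K$ not containing $V_t$.
To find $v$, take a basis $v_1,\dots,v_D$ of $V_t$. Any $D$ of the vectors $\sum_av_a\lambda^{a-1}$ with distinct real $\lambda$ form a basis, so a proper subspace contains fewer than $D$ of them. Hence some $\lambda\in[(|\mathcal K|+1)D]$ works.

Each step preserves \eqref{eq:generic}. If $v\notin\Gamma+K$, then $\Gamma\cap K$ does not change. Otherwise $V_t\subseteq\Gamma+K$, and the enlarged space $\Gamma'\subseteq V_t$ satisfies $\Gamma'+K=V_t+K$. Therefore $\dim(\Gamma'\cap K)=\dim\Gamma'-\delta(V_t,K)\le d_t-\delta(V_t,K)$.
\end{proof}

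\section{LU Decomposition of Arbitrary Dual Matrices (DLU)}\label{sec:DLU}

We first define the numbers that enter the criterion. Let $A\in\DF^{m\times n}$.
Let the rows of $Y_j$ be a basis of the left null space of $A_s^{j,n}$, and let the columns of $X_j$ be a basis of the null space of $A_s^{m,j}$. Set
\begin{equation}
R_j=\begin{bmatrix}A_s^{j,n}\\ Y_jA_i^{j,n}\end{bmatrix},\qquad
C_j=\begin{bmatrix}A_s^{m,j}& A_i^{m,j}X_j\end{bmatrix},\qquad
\sigma_j=\rank(Y_jA_i^{j,j}X_j).
\end{equation}
The spaces $\row(R_j)$ and $\col(C_j)$ do not depend on the bases and increase with $j$. Their dimensions are $\rho(A^{j,n})$ and $\rho(A^{m,j})$.
For $p,q\ge j$, define
\begin{equation}\label{eq:theta}
\theta_j(p,q)=\rho(A^{p,q})+\rank A_s^{p,q}+\sigma_j-
\rank\begin{bmatrix}O&R_j(:,1:q)\\ C_j(1:p,:)&A_s^{p,q}\end{bmatrix}.
\end{equation}
For $t=1,\dots,\ell-1$, compute successively
\begin{equation}\label{eq:rec}
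\begin{cases}
r_t=\max\bigl(\{\rho(A^{t,n})\}\cup\{r_j+c_j-j+\theta_j(t,n):1\le j<t\}\bigr),\\[2pt]
c_t=\max\bigl(\{\rho(A^{m,t})\}\cup\{r_j+c_j-j+\theta_j(m,t):1\le j<t\}\bigr),
\end{cases}
\end{equation}
and finally
\begin{equation}\label{eq:omega}
\omega(A)=\max\bigl(\{\rho(A)\}\cup\{r_j+c_j-j+\theta_j(m,n):1\le j<\ell\}\bigr).
\end{equation}
Replacing $A$ by its conjugate transpose interchanges $r_t$ with $c_t$ and preserves $\omega(A)$. Arguments ``by symmetry'' refer to this operation.

\subsection{Reduction to a Completion Problem}

\begin{definition}\label{def:reduced}
Let $\cI_0$ and $\cJ_0$ index the zero rows and the zero columns of $A_s$. We call $A$ \emph{reduced} if $A_s$ and $A_i(\cI_0,\cJ_0)$ are partial permutation matrices. In this case we split $\cI_0=\cI\sqcup\cI_1$ and $\cJ_0=\cJ\sqcup\cJ_1$ as follows. For each one of $A_i(\cI_0,\cJ_0)$, at position $(a,b)$ of $A_i$, put $b$ in $\cJ_1$ if $a\le b$, and put $a$ in $\cI_1$ if $a>b$. The remaining indices form $\cI$ and $\cJ$.
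\end{definition}

We use only the following symmetric description of this splitting.
\begin{enumerate}[label=(N)]
\item Each column $b\in\cJ_1$ of $A_i(\cI_0,\cJ_0)$ contains a one, in a row $a\in\cI$ with $a\le b$. Each row $a\in\cI_1$ contains a one, in a column $b\in\cJ$ with $b\le a$. There are no other nonzero entries.
\end{enumerate}
In particular, $A(\cI,\cJ)=O$.

\begin{lemma}\label{lem:reduced}
There are invertible matrices $T_1,T_2$ over $\F$, lower and upper triangular respectively, such that $T_1AT_2$ is reduced. Any transformation of this form preserves the widths of DLU decompositions and the numbers $\rho(A^{p,q})$ and $\theta_j(p,q)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:OJ}(1) to $A_s$ and then to $A_i(\cI_0,\cJ_0)$. The second step involves only zero rows and zero columns of $A_s$, so it leaves $A_s$ unchanged.

A decomposition $LU$ corresponds to $(T_1L)(UT_2)$. The submatrix $A^{p,q}$ becomes $T_1^{p,p}A^{p,q}T_2^{q,q}$. With suitable bases, $\sigma_j$ is the rank of the same matrix as before, while $\row(R_j)$ and $\col(C_j)$ become $\row(R_jT_2)$ and $\col(T_1C_j)$. Hence every term of \eqref{eq:theta} is preserved.
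\end{proof}

Let $A$ be reduced. For a matrix $G$ over $\F$ indexed by $\cI\times\cJ$, define the \emph{completion} $M=M_G\in\F^{m\times n}$ by
\begin{equation}
\begin{aligned}
M(\cI^c,\cJ^c)&=A_s(\cI^c,\cJ^c),& M(\cI^c,\cJ)&=A_i(\cI^c,\cJ),\\
M(\cI,\cJ^c)&=A_i(\cI,\cJ^c),& M(\cI,\cJ)&=G.
\end{aligned}
\end{equation}
The rows of $M(\cI^c,:)$ are linearly independent. Indeed, the ones of $A_s$, together with the ones in (N) that lie in the rows $\cI_1$, select a square block triangular submatrix whose diagonal blocks are permutation matrices. By symmetry, the columns of $M(:,\cJ^c)$ are linearly independent.

\begin{lemma}\label{lem:completion}
A reduced dual matrix has a DLU decomposition of width $k$ if and only if some completion has an LU decomposition of width $k$.
\end{lemma}

\begin{proof}
Suppose that $M_G=\hat L\hat U$ has width $k$. Then $\hat L(\cI^c,:)$ has independent rows and $\hat U(:,\cJ^c)$ has independent columns. We can therefore choose $B\in\F^{m\times k}$, and then a strictly upper triangular $P\in\F^{k\times k}$, with
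\begin{equation}\label{eq:BP}
B\hat U(:,\cJ^c)=A_i(:,\cJ^c),\qquad (B-\hat LP)(a,t)=0\quad(a\in\cI^c,\ a<t).
\end{equation}
For the second condition, column $t$ of $P$ solves a system with coefficient matrix $\hat L([t-1]\setminus\cI,[t-1])$. This matrix has independent rows because $\hat L$ is lower trapezoidal.
Let $D_\cI$ and $D_\cJ$ be diagonal, with $\epsilon$ at the positions in $\cI$ and $\cJ$ respectively, and $1$ elsewhere. Then
\begin{equation}\label{eq:lift}
L=D_\cI\bigl(\hat L+\epsilon(B-\hat LP)\bigr),\qquad U=(\hat U+\epsilon P\hat U)D_\cJ
\end{equation}
are lower and upper trapezoidal. Comparing the four blocks gives $LU=D_\cI(M_G+\epsilon B\hat U)D_\cJ=A$.

For the converse, choose a decomposition $A=LU$ of width $k$ that maximizes the number of zero rows of $L_s$ indexed by $\cI$ plus the number of zero columns of $U_s$ indexed by $\cJ$. We claim that all these rows and columns vanish.

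Suppose that $z=U_se_b\ne0$ for some $b\in\cJ$. Let $z_t$ be the last nonzero entry of $z$, so that $t\le b$. Note that $L_sz=A_se_b=0$.
By (N), $A_ie_b$ vanishes at all positions $a\in\cI_0$ with $a<b$. Hence there is an $x$ for which
\[
A_ie_b-A_sx=L_iz+L_s(U_ie_b-U_sx)
\]
vanishes on $[b-1]$. Put $z'=(U_ie_b-U_sx)_{[t-1]}$. Since $L_s$ is lower trapezoidal, $w=L_iz+L_sz'$ vanishes on $[t-1]$.
The column $\hat z=z+\epsilon z'$ and the row $\zeta=z_t^{-1}e_t^\top$ satisfy $L\hat z=\epsilon w$ and $\zeta\hat z=1$. Define
\begin{equation}
L'=L+(1-\epsilon)w\zeta,\qquad U'=U-(1-\epsilon)\hat z\zeta U.
\end{equation}
Both factors retain their shape, because $w$ vanishes on $[t-1]$ and $\hat z\zeta$ is upper triangular. Also $L'\hat z=w$, and so
\[
L'U'=L'U-(1-\epsilon)w\zeta U=LU .
\]
The matrix $U'_s=(I_k-z\zeta)U_s$ keeps all zero columns of $U_s$, and its column $b$ is zero as well. If $a\in\cI$ and $L_s(a,:)=0$, then $w_a=L_i(a,:)z=A_i(a,b)=0$, so $L'_s(a,:)=0$. This contradicts maximality. The rows are handled by symmetry, and the claim follows.

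Now form $\hat L$ from $L_s$ by replacing the rows in $\cI$ with those of $L_i$. Form $\hat U$ from $U_s$ by replacing the columns in $\cJ$ with those of $U_i$. The equations $A_s=L_sU_s$ and $A_i=L_sU_i+L_iU_s$ show that $\hat L\hat U$ is a completion.
\end{proof}

\subsection{Ranks of the Completions}

Let $A$ still be reduced. We represent $G$ by its graph $\Gamma_G=\{(x,Gx):x\in\F^\cJ\}$ in $W=\F^\cJ\oplus\F^\cI$. Put $K_0=0\oplus\F^\cI$. The graphs are exactly the subspaces of dimension $|\cJ|$ that meet $K_0$ trivially. Writing $M_O$ for the completion with $G=O$, define
\begin{equation}
\begin{aligned}
\Lambda_{p,q}&=\{(u_\cJ,z):u\in\F^{[q]},\ z\in\F^\cI,\ (M_Ou+z)_{[p]}=0\},\\
\nu_{p,q}&=|\cJ\cap[q]|+\rank M_O([p],[q]\setminus\cJ).
\end{aligned}
\end{equation}
The subspace $\Lambda_{p,q}$ grows with $q$ and shrinks with $p$.

\begin{lemma}\label{lem:ranks}
The following identities hold.
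\begin{enumerate}[label=(\arabic*)]
\item For all $p$, $q$ and $G$, $\ \rank M_G^{p,q}=\nu_{p,q}-\dim(\Gamma_G\cap\Lambda_{p,q})$.
\item If $p=m$ or $q=n$, then $\rho(A^{p,q})=\nu_{p,q}-\delta(\Lambda_{p,q},K_0)$.
\item If $p=m$ or $q=n$, and $j\le p,q$, then $\theta_j(p,q)=\nu_{p,q}-\nu_{j,j}-\delta(\Lambda_{p,q},\Lambda_{j,j})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M_O$, $\cP=[p]\setminus\cI$, $\cQ=[q]\setminus\cJ$, and
\[
f=\rank M(\cP,[q]),\qquad g=\rank M([p],\cQ),\qquad \alpha=\rank M(\cP,\cQ)=\rank A_s^{p,q}.
\]
Thus $\nu_{p,q}=q-|\cQ|+g$.
Let $R$ be obtained from $A_s$ by replacing its zero rows with the corresponding rows of $A_i$, and define $C$ in the same way with columns. Then $\row(R_j)=\row(R^{j,n})$ and $\col(C_j)=\col(C^{m,j})$.

(1) The map $u\mapsto(u_\cJ,Gu_\cJ)$ takes the null space of $M_G^{p,q}$ onto $\Gamma_G\cap\Lambda_{p,q}$. Its kernel is the null space of $M([p],\cQ)$, of dimension $|\cQ|-g$. Counting dimensions proves (1).

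(2) Let $\mathcal N\subseteq\F^{[q]}$ be the null space of $M(\cP,[q])$. Define $\pi:\mathcal N\to W$ by $\pi(u)=(u_\cJ,-(Mu)_\cI)$. Then
\[
\Lambda_{p,q}=\pi(\mathcal N)+\bigl(0\oplus\F^{\cI\setminus[p]}\bigr).
\]
The second summand lies in $K_0$, and in $\Lambda_{j,j}$ for $j\le p$. For either of these spaces $K$, it follows that
\begin{equation}\label{eq:delta}
\delta(\Lambda_{p,q},K)=q-f-\dim\pi^{-1}(K).
\end{equation}
The space $\pi^{-1}(K_0)=\mathcal N\cap\F^\cQ$ has dimension $|\cQ|-\alpha$. Therefore $\nu_{p,q}-\delta(\Lambda_{p,q},K_0)=f+g-\alpha$, and we must show that
\begin{equation}\label{eq:fga}
f+g-\alpha=\rho(A^{p,q}).
\end{equation}
By symmetry, assume $q=n$. The rows of $M(\cI^c,:)$ are independent, so $f-\alpha=|\cI_1\cap[p]|$.
By (N), the nonzero columns of $R([p],\cJ)$ are the unit vectors $e_a$ with $a\in\cI_1\cap[p]$. Hence
\[
\rho(A^{p,n})=\rank R^{p,n}=|\cI_1\cap[p]|+\rank R([p]\setminus\cI_1,\cJ^c).
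\]
The last submatrix differs from $M([p],\cJ^c)$ only by the omission of zero rows, so its rank is $g$. This proves \eqref{eq:fga}.

(3) A vector $u\in\mathcal N$ lies in $\pi^{-1}(\Lambda_{j,j})$ if and only if $u=u'+v$ with $u'\in\F^{[j]}$, $v\in\F^\cQ$ and $M([j],\cQ)v=0$. The pairs $(u',v)$ that arise form the null space of
\[
H=\begin{bmatrix}O&M([j],\cQ)\\ M(\cP,[j])&M(\cP,\cQ)\end{bmatrix},
\]
which has dimension $j+|\cQ|-\rank H$.
The pairs with $u'+v=0$ correspond to the null space of $M([j],[j]\setminus\cJ)$, of dimension $j-\nu_{j,j}$. So $\dim\pi^{-1}(\Lambda_{j,j})=|\cQ|-\rank H+\nu_{j,j}$. By \eqref{eq:delta} and \eqref{eq:fga},
\begin{equation}\label{eq:H}
\nu_{p,q}-\nu_{j,j}-\delta(\Lambda_{p,q},\Lambda_{j,j})=f+g-\rank H=\rho(A^{p,q})+\alpha-\rank H.
\end{equation}

The block matrix in \eqref{eq:theta} has the same rank as
\[
H'=\begin{bmatrix}O&R^{j,q}\\ C^{p,j}&A_s^{p,q}\end{bmatrix}.
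\]
Consider its lower rows with index in $\cI$. By (N), the nonzero ones are the unit vectors belonging to the left columns $b\in\cJ_1\cap[j]$. Each such $b$ occurs, because its partner satisfies $a\le b\le j\le p$. Deleting all these lower rows and these left columns reduces the rank by $|\cJ_1\cap[j]|$.
Symmetrically, deleting the right columns with index in $\cJ$ and the upper rows in $\cI_1\cap[j]$ reduces the rank by $|\cI_1\cap[j]|$.
What remains is $H$, apart from zero rows and zero columns.
Finally, (N) gives
\[
\sigma_j=\rank A_i(\cI_0\cap[j],\cJ_0\cap[j])=|\cI_1\cap[j]|+|\cJ_1\cap[j]|.
\]
Thus $\rank H'=\rank H+\sigma_j$, and \eqref{eq:H} equals $\theta_j(p,q)$.
\end{proof}

The expression $f+g-\alpha$ is the classical minimal rank of a matrix with one unspecified block \cite{woerdeman}, and simultaneous rank minimization for overlapping blocks is studied in \cite{epperly}. Here minimization is not enough, because $\chi_j$ also requires the ranks of the leading principal submatrices to be large.

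\subsection{Existence of the DLU Decomposition}

\begin{theorem}\label{thm:main}
(DLU Decomposition) Let $\F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $A\in\DF^{m\times n}$. Then $A$ has a DLU decomposition if and only if
\begin{equation}\label{eq:criterion}
c_j+\theta_j(j,n)\le j\quad\text{and}\quad r_j+\theta_j(m,j)\le j\qquad(1\le j<\ell).
\end{equation}
In this case $\omega(A)\le\ell$, and for $1\le k\le\ell$ a decomposition of width $k$ exists if and only if $k\ge\omega(A)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduced}, we may assume that $A$ is reduced. Call a completion $M$ \emph{admissible} if $\chi_j(M)\le j$ for all $j<\ell$. By Lemmas~\ref{lem:OJ} and~\ref{lem:completion}, it suffices to prove two statements:
\begin{enumerate}[label=(\alph*)]
\item if $M$ is admissible, then \eqref{eq:criterion} holds and $\rank M\ge\omega(A)$;
\item if \eqref{eq:criterion} holds, then some admissible completion has rank at most $\omega(A)$.
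\end{enumerate}
Together they also give $\omega(A)\le\ell$. For a completion with graph $\Gamma$, write $\mu_{p,q}=\rank M^{p,q}$. Suppose that $p=m$ or $q=n$, and that $j\le p,q$. Lemma~\ref{lem:ranks} and \eqref{eq:basic} give $\mu_{p,q}\ge\rho(A^{p,q})$ and
\begin{equation}\label{eq:gap}
\mu_{p,q}-\mu_{j,j}-\theta_j(p,q)=\dim(\Gamma\cap\Lambda_{j,j})-\dim(\Gamma\cap\Lambda_{p,q})+\delta(\Lambda_{p,q},\Lambda_{j,j})\ge0.
\end{equation}

(a) Admissibility and \eqref{eq:gap} imply
\[
\mu_{p,q}\ge\mu_{j,n}+\mu_{m,j}-j+\theta_j(p,q).
\]
Induction on $t$ now gives $\mu_{t,n}\ge r_t$ and $\mu_{m,t}\ge c_t$, and then $\mu_{m,n}\ge\omega(A)$. The choices $(p,q)=(j,n)$ and $(p,q)=(m,j)$ give \eqref{eq:criterion}.

(b) Set $\tau_{t,n}=r_t$ and $\tau_{m,t}=c_t$ for $t<\ell$, and set $\tau_{m,n}=\omega(A)$. Consider the chain
\begin{equation}\label{eq:chain}
\Lambda_{m,1}\subseteq\dots\subseteq\Lambda_{m,\ell-1}\subseteq\Lambda_{m,n}\subseteq\Lambda_{\ell-1,n}\subseteq\dots\subseteq\Lambda_{1,n}\subseteq W.
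\end{equation}
Attach the integer $d=\nu_{p,q}-\tau_{p,q}$ to $\Lambda_{p,q}$, and the integer $d=|\cJ|$ to $W$. Since $\tau_{p,q}\ge\rho(A^{p,q})$, Lemma~\ref{lem:ranks}(2) shows that each member $V$ has $d\le\delta(V,K_0)\le\dim V$.

Apply Lemma~\ref{lem:generic} with $\mathcal K=\{K_0,\Lambda_{1,1},\dots,\Lambda_{\ell-1,\ell-1}\}$. The resulting subspace satisfies $\Gamma\cap K_0=0$ and $\dim\Gamma\ge|\cJ|$, so it is the graph of a matrix $G$. By Lemma~\ref{lem:ranks}(1), the completion $M=M_G$ satisfies
\[
\mu_{t,n}\le r_t,\qquad\mu_{m,t}\le c_t,\qquad\mu_{m,n}\le\omega(A).
\]

It remains to check admissibility. Fix $j<\ell$ and put $K=\Lambda_{j,j}$, so that $\Lambda_{m,j}\subseteq K\subseteq\Lambda_{j,n}$. By \eqref{eq:generic}, either $\Gamma\cap K=0$, or some member $V$ of \eqref{eq:chain}, with attached integer $d$, satisfies
\[
\dim(\Gamma\cap K)\le d-\delta(V,K)\le\dim(\Gamma\cap V)-\delta(V,K).
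\]

\emph{Case 1: $\Gamma\cap K=0$, or $V=\Lambda_{m,t}$ with $t\le j$.}
Then $\dim(\Gamma\cap K)\le\dim(\Gamma\cap\Lambda_{m,j})$, and $\delta(\Lambda_{m,j},K)=0$. Equality therefore holds in \eqref{eq:gap} for $(p,q)=(m,j)$. Hence
\[
\chi_j(M)=\mu_{j,n}+\theta_j(m,j)\le r_j+\theta_j(m,j)\le j.
\]

\emph{Case 2: $V=W$, or $V=\Lambda_{t,n}$ with $t\le j$.}
Then $K\subseteq\Lambda_{j,n}\subseteq V$, so $\delta(V,K)=\delta(V,\Lambda_{j,n})+\delta(\Lambda_{j,n},K)$. By \eqref{eq:basic},
\[
\dim(\Gamma\cap K)\le\dim(\Gamma\cap\Lambda_{j,n})-\delta(\Lambda_{j,n},K).
\]
Equality holds in \eqref{eq:gap} for $(p,q)=(j,n)$. Hence $\chi_j(M)=\mu_{m,j}+\theta_j(j,n)\le c_j+\theta_j(j,n)\le j$.

\emph{Case 3: $V=\Lambda_{p,q}$ with $p,q>j$.}
Lemma~\ref{lem:ranks} and the definitions \eqref{eq:rec} and \eqref{eq:omega} give
\[
\mu_{j,j}\ge\nu_{j,j}-d+\delta(V,K)=\tau_{p,q}-\theta_j(p,q)\ge r_j+c_j-j\ge\mu_{j,n}+\mu_{m,j}-j.
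\]
Thus $\chi_j(M)\le j$ in every case.
\end{proof}

\begin{remark}
If $A_i=O$, block elimination gives $\theta_j(p,q)=\rank A_s^{p,q}-\rank A_s^{j,j}$. Then \eqref{eq:criterion} implies \eqref{eq:OJ}. Conversely, under \eqref{eq:OJ} every maximum in \eqref{eq:rec} and \eqref{eq:omega} is attained by its first term. So the theorem contains the Okunev--Johnson criterion.
\end{remark}

\begin{remark}
If $A_s=O$, put $\rho_{p,q}=\rank A_i^{p,q}$. Then $\theta_j(p,q)=\rho_{p,q}+\rho_{j,j}-\rho_{j,q}-\rho_{p,j}$. In particular $\theta_j(j,n)=\theta_j(m,j)=0$, and
\[
\rho_{j,n}+\rho_{m,j}-j+\theta_j(t,n)=\rho_{t,n}+(\rho_{m,j}-j)+(\rho_{j,j}-\rho_{t,j})\le\rho_{t,n}.
\]
By induction and symmetry, $r_t=\rho_{t,n}\le t$, $c_t=\rho_{m,t}\le t$ and $\omega(A)=\rank A_i$. Hence every nonzero matrix $\epsilon A_i$ has a DLU decomposition of width $\rank A_i$, whether or not $A_i$ has an LU decomposition.
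\end{remark}

The construction in the proof is collected in Algorithm~\ref{alg:DLU}. The test takes $O(\ell^2)$ rank and null space computations on matrices of order $O(m+n)$. In Lemma~\ref{lem:generic}, at most $n$ vectors are adjoined, each chosen from $O(\ell(m+n))$ explicit candidates. The algorithm is therefore deterministic and uses polynomially many exact arithmetic operations and zero tests in $\F$. We make no claim about its behavior in floating-point arithmetic.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwInput{$A=A_s+\epsilon A_i\in\DF^{m\times n}$ with $A\ne O$.}
Compute $r_t$, $c_t$ and $k=\omega(A)$ from \eqref{eq:theta}--\eqref{eq:omega}.\;
\If{\eqref{eq:criterion} fails}{Stop and report that $A$ has no DLU decomposition.\;}
Replace $A$ by a reduced matrix $T_1AT_2$, and determine $\cI$ and $\cJ$.\;
Construct $\Gamma=\Gamma_G$ by applying Lemma~\ref{lem:generic} to the chain \eqref{eq:chain}.\;
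Factor $M_G=\hat L\hat U$ with width $k$ by Lemma~\ref{lem:OJ}.\;
Solve \eqref{eq:BP}, and form $L$ and $U$ by \eqref{eq:lift}.\;
\KwOutput{The factors $T_1^{-1}L$ and $UT_2^{-1}$, of minimal width.}
\caption{Minimal-width LU decomposition of an arbitrary dual matrix}
\label{alg:DLU}
\end{algorithm}

\section{DMPGI, Rank and Minimal Width}\label{sec:rank}

This section uses the nondegenerate pairing between $\row(A_s)$ and $\col(A_s)$ given by
\begin{equation}\label{eq:pairing}
\langle yA_s,A_sx\rangle=yA_sx=(yA_s)A_s^\dagger(A_sx).
\end{equation}
It is preserved by the transformations of Lemma~\ref{lem:reduced}.

\subsection{Width Equal to the Rank of the Standard Part}

For the width considered in \cite{xwy}, no recursion is needed.

\begin{theorem}\label{thm:rankk}
Let $A\in\DF^{m\times n}$ and $k=\rank A_s\ge1$.
\begin{enumerate}[label=(\arabic*)]
\item $A$ has a DLU decomposition of width $k$ if and only if $\rho(A)=k$ and
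\begin{equation}\label{eq:rankk}
\rank R_j+\rank C_j-\rank(R_jA_s^\dagger C_j)\le j\qquad(1\le j<k).
\end{equation}
\item Fix $A_s$. Every $A=A_s+\epsilon A_i$ with $\rho(A)=k$ has a DLU decomposition of width $k$ if and only if $A_s^{j,j}$ is invertible for all $j<k$.
\end{enumerate}
For $\F=\mathbb R$, the condition $\rho(A)=k$ is the existence of the DMPGI.
\end{theorem}

\begin{proof}
(1) Since $\omega(A)\ge\rho(A)\ge k$, the condition $\rho(A)=k$ is necessary. Assume it. Then $\row(R_j)\subseteq\row(R_m)=\row(A_s)$ and $\col(C_j)\subseteq\col(C_n)=\col(A_s)$. Thus $\rank(R_jA_s^\dagger C_j)$ is the rank of \eqref{eq:pairing} on these subspaces, and we may assume that $A$ is reduced.

Now $\cI=\cI_0$ and $\cJ=\cJ_0$, and $S=A_s(\cI^c,\cJ^c)$ is invertible of order $k$. Exactly one completion has rank at most $k$, namely
\[
M=M_O(:,\cJ^c)\,S^{-1}M_O(\cI^c,:).
\]
Up to zero columns and zero rows, the two outer factors are the matrices $R$ and $C$ in the proof of Lemma~\ref{lem:ranks}, and both have rank $k$. Hence $\chi_j(M)$ is the left side of \eqref{eq:rankk}. For $j\ge k$, we have $\chi_j(M)\le k\le j$ automatically. Apply Lemmas~\ref{lem:OJ} and~\ref{lem:completion}.

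(2) If $A_s^{j,j}$ is invertible, then $R_j=A_s^{j,n}$, $C_j=A_s^{m,j}$ and $R_jA_s^\dagger C_j=A_s^{j,j}$. So \eqref{eq:rankk} holds at $j$.

Conversely, suppose that $A_s^{j,j}$ is singular for some $j<k$. We may assume that $A_s$ is a partial permutation matrix. Put $\mathcal R=\row(A_s^{j,n})$ and $\mathcal C=\col(A_s^{m,j})$.
There is a nonzero $v\in\col(A_s)$, orthogonal to $\mathcal R$, with $\dim(\mathcal C+v\F)\le j$. If $\dim\mathcal C=j$, take $v=A_s^{m,j}x$ for a nonzero null vector $x$ of $A_s^{j,j}$. Otherwise take any nonzero $v$ orthogonal to $\mathcal R$, which exists because $j<k$.

Enlarge $\mathcal C+v\F$ to a $j$-dimensional space $\mathcal C'\subseteq\col(A_s)$. Enlarge $\mathcal R$ to a $j$-dimensional space $\mathcal R'\subseteq\row(A_s)$ orthogonal to $v$, which is possible because $j\le k-1$.
Place a basis of a complement of $\mathcal R$ in $\mathcal R'$ in the rows $\cI_0\cap[j]$ of $A_i$. Place a basis of a complement of $\mathcal C$ in $\mathcal C'$ in the columns $\cJ_0\cap[j]$. These entries lie in the disjoint blocks $\cI_0\times\cJ_0^c$ and $\cI_0^c\times\cJ_0$. Let all other entries of $A_i$ be zero.

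Then $\rho(A)=k$, $\row(R_j)=\mathcal R'$ and $\col(C_j)=\mathcal C'$. The pairing between these spaces has rank at most $j-1$, so \eqref{eq:rankk} fails.
\end{proof}

\subsection{A Sharp Bound for the Minimal Width}

\begin{theorem}\label{thm:width}
If $A\in\DF^{m\times n}$ has a DLU decomposition, then
\begin{equation}\label{eq:bound}
\rho(A)\le\omega(A)\le\rho(A)+\left\lfloor\tfrac12\rank A_s\right\rfloor.
\end{equation}
The upper bound is attained for every pair of values $0\le\rank A_s\le\rho(A)$.
\end{theorem}

\begin{proof}
The lower bound is part of \eqref{eq:omega}. Let $\mathcal Y_t$ be the space of rows of length $m$ supported in $[t]$, and put $\mathcal S_t=\mathcal Y_tA_s$. For $j<\ell$ and $j\le t\le m$, define
\[
Z_{j,t}=\{yA_s:y\in\mathcal Y_t,\ yC_j=0\}\cap\row(R_j),\qquad
N_{j,t}=\{yC_j:y\in\mathcal Y_t,\ yA_s=0\}.
\]
Both increase with $t$. Let $Z=\sum_{j<\ell}Z_{j,m}$.

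Take $(p,q)=(t,n)$ in \eqref{eq:theta}. The lower block row has rank $\rank A_s^{t,n}+\dim N_{j,t}$, and its row space meets that of the upper block row in $0\oplus Z_{j,t}$. Hence
\begin{equation}\label{eq:thetaZ}
\theta_j(t,n)=\rho(A^{t,n})+\sigma_j-\rho(A^{j,n})+\dim Z_{j,t}-\dim N_{j,t}.
\end{equation}

Let $v\in Z_{j,t}\cap\mathcal S_j$. Write $v=yA_s=y'A_s$ with $y\in\mathcal Y_t$, $yC_j=0$ and $y'\in\mathcal Y_j$. Then $y'C_j=(y'-y)C_j\in N_{j,t}$, and its class modulo $N_{j,j}$ depends only on $v$.
If this class is zero, we can change $y'$ within $\mathcal Y_j$ so that $y'C_j=0$, without changing $y'A_s$. In that case $v\in Z_{j,j}$. Therefore
\[
\dim(Z_{j,t}\cap\mathcal S_j)\le\dim Z_{j,j}+\dim N_{j,t}-\dim N_{j,j}.
\]
Since $Z_{j,t}\subseteq Z\cap\mathcal S_t$, we also have
\[
\dim Z_{j,t}-\dim(Z_{j,t}\cap\mathcal S_j)\le\dim(Z\cap\mathcal S_t)-\dim(Z\cap\mathcal S_j).
\]
Put $\phi_t=\rho(A^{t,n})+\dim(Z\cap\mathcal S_t)$. The last two inequalities and \eqref{eq:thetaZ} give $\theta_j(t,n)-\theta_j(j,n)\le\phi_t-\phi_j$. By \eqref{eq:criterion},
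\[
r_j+c_j-j+\theta_j(t,n)\le r_j+\phi_t-\phi_j.
\]
Induction in \eqref{eq:rec} yields $r_t\le\phi_t$, and then $\omega(A)\le\phi_m=\rho(A)+\dim Z$.

By symmetry, $\omega(A)\le\rho(A)+\dim Z'$, where
\[
Z'=\sum_{j<\ell}Z'_j,\qquad Z'_j=\{A_sx:R_jx=0\}\cap\col(C_j).
\]
We claim that $Z$ and $Z'$ are orthogonal under \eqref{eq:pairing}. Take $yA_s\in Z_{j,m}$ with $yC_j=0$, and $A_sx\in Z'_{j'}$ with $R_{j'}x=0$.
If $j\le j'$, then $yA_s\in\row(R_{j'})$. If $j\ge j'$, then $A_sx\in\col(C_j)$. In both cases $yA_sx=0$.
Thus $\dim Z+\dim Z'\le\rank A_s$, which proves \eqref{eq:bound}. Sharpness is shown in Example~\ref{ex:sharp}.
\end{proof}

\section{Examples}\label{sec:examples}

All computations in this section are exact and valid for each choice of $\F$.

\begin{example}\label{ex:E}
Consider
\begin{equation}\label{eq:E}
E=\begin{bmatrix}0&\epsilon&0\\0&1&0\\ \epsilon&0&1\end{bmatrix}
=\begin{bmatrix}\epsilon&0\\1&0\\0&1\end{bmatrix}\begin{bmatrix}0&1&0\\ \epsilon&0&1\end{bmatrix}
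=\begin{bmatrix}\epsilon&0&0\\0&1&0\\1&-1&1\end{bmatrix}\begin{bmatrix}\epsilon&1&0\\0&1&0\\0&0&1\end{bmatrix}.
\end{equation}
Here $\rho(E)=\rank E_s=2$, so the DMPGI exists. The standard parts of the first factorization form an LU decomposition of $E_s$ with factors of rank $2$.
However, $\row(R_1)$ and $\col(C_1)$ are spanned by $e_2^\top$ and $e_3$, and $e_2^\top E_s^\dagger e_3=0$. So \eqref{eq:rankk} fails, and $E$ has no DLU decomposition of width $2$. The second factorization shows that $\omega(E)=3$.
In particular, \cite[Theorems 4.1 and 4.2]{xwy} must be read with the nonzero pivots that their formulas use.
\end{example}

\begin{example}\label{ex:sharp}
Let $A=\diag(E,\dots,E,N)$, with $h\ge1$ copies of $E$ and a square, possibly empty, block $N$. Let $j=3a+1$ with $0\le a<h$, and let $p,q\ge3a+3$.
Then $\sigma_j=0$, and the block matrix in \eqref{eq:theta} splits as a direct sum. Each of the first $a$ copies of $E$ contributes rank $4$. The next copy contributes rank $2$, and the remaining blocks contribute the rank of their part of $A_s^{p,q}$. Hence
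\[
\theta_j(p,q)=\rho(A^{p,q})-2a.
\]
If $t=j+3<\ell$, and row $t$ and column $t$ of $A$ are nonzero, then $\rho(A^{t,n})=\rho(A^{m,t})=2a+3$. In that case $r_t,c_t\ge r_j+c_j-j+3$. Starting from $r_1=c_1=1$, we obtain
\begin{equation}\label{eq:tight}
r_j,c_j\ge j\qquad(j=1,4,\dots,3h-2).
\end{equation}
Taking $j=3h-2$ in \eqref{eq:omega} gives $\omega(A)\ge\rho(A)+h$.

Given integers $0\le\alpha\le\beta$, take $h=\lfloor\alpha/2\rfloor$ and $N=\diag(I_{\alpha-2h},\epsilon I_{\beta-\alpha})$. Then $\rank A_s=\alpha$ and $\rho(A)=\beta$, and $A$ has a DLU decomposition by \eqref{eq:E}. Thus the upper bound in \eqref{eq:bound} is attained. When $h=0$, the two bounds coincide and there is nothing to check.
\end{example}

\begin{example}\label{ex:nonlocal}
Call a factorization $A=BB'$ into $n\times n$ matrices \emph{block triangular at $j$} if $B(1:j,j+1:n)=O$ and $B'(j+1:n,1:j)=O$.
By the proof of Lemma~\ref{lem:OJ}, an ordinary square matrix that has such a factorization for each $j$ separately has an LU decomposition. For dual matrices, no bounded number of positions suffices.

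In Example~\ref{ex:sharp}, take $N=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that $n=3h+2$. Then \eqref{eq:tight} extends to $j=3h+1$. For this $j$, the definition gives $\theta_j(j,n)=2(2h+1)-(4h+1)=1$. So \eqref{eq:criterion} fails, and $A$ has no DLU decomposition of any width.

Nevertheless, for each $j\in\{1,4,\dots,3h+1\}$ there is a factorization that is block triangular at every position other than $j$.
For $j=3h+1$, use the second factorization in \eqref{eq:E} for all copies of $E$, together with $N=I_2N$.
For $j=3a+1<3h$, use instead the first factorization in \eqref{eq:E} for copy $a+1$, and append a zero column and a zero row to the two factors. This violates block triangularity only at $j$, and it moves all later rank-one terms one place earlier. The two terms of $N$ then occupy places $3h$ and $3h+1$, where both are allowed.

Consequently, block triangularity can be achieved at any $h$ prescribed positions simultaneously, although it cannot be achieved at all positions.
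\end{example}

\section{Conclusion}

The existence of an LU decomposition without pivoting has been decided for every dual real, dual complex and dual quaternion matrix, and for every width.
The proof turns the dual problem into the completion of one block of an ordinary matrix, and solves the completion problem by placing the graph of that block in general position.
It yields a formula for the minimal width, a sharp bound on that width, and the exact condition on the standard part under which the DMPGI guarantees a decomposition of width $\rank A_s$.

\section{Data availability}
This work uses no data.

\end{document}
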